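\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\En}{\mathcal E}

\title{Topological conjugacy of Gaussian time series and the classification of sampled fractional iterated Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Call two stationary sequences conjugate if a homeomorphism of $[-\infty,+\infty]^{\Z}$ that commutes with the shift carries one law to the other. We prove that every stationary Gaussian sequence with absolutely summable correlations and a spectral density without zeros is conjugate to white noise. In contrast, a stationary Gaussian sequence with correlations $r(n)\sim cn^{-\alpha}$, where $c>0$ and $0<\alpha<1$, is conjugate to another stationary Gaussian sequence only if their correlations agree at every lag. As a consequence we classify the equally spaced samples of the fractional iterated Ornstein-Uhlenbeck processes FOU$(p)$. Those with $p\geq2$ or $H\leq1/2$ form a single class. For $p=1$ and $1/2<H<1$, the Hurst parameter and the product of $\lambda$ with the sampling step form a complete invariant.
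\end{abstract}

AMS: 60G15, 60G10, 37A35, 62M10

\section{Introduction}

Our starting point is the following family of processes (Kalemkerian, 2017), whose Brownian case is due to (Arratia et al, 2016).

\begin{definition}
Let $B_H$ be a fractional Brownian motion with $H\in(0,1)$, and put $T_\lambda(y)(t)=\int_{-\infty}^te^{-\lambda(t-s)}dy(s)$. For $\sigma,\lambda_1,\dots,\lambda_p>0$, the process $T_{\lambda_1}\cdots T_{\lambda_p}(\sigma B_H)$ is called a FOU$(p)$ process.
\end{definition}

Let $H>1/2$. The correlations of a FOU$(1)$ process are not summable (Cheridito et al, 2003), and Kalemkerian found that one more iteration turns this long memory into short memory. How much of the process changes with this step? Correlations depend on the coordinates in which a series is recorded, and this is a known objection to defining memory through them (Samorodnitsky, 2016). So we ask which Gaussian time series can be turned into one another by an invertible, time invariant, possibly nonlinear filter.

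If the filter is only required to be measurable, memory plays no role: any two Gaussian sequences with almost everywhere positive spectral densities are related by a linear filter, defined and invertible almost surely. We will require that the filter and its inverse be continuous on the scale of quantiles. Then each output is determined, to a given accuracy, by a fixed finite number of inputs known to a fixed accuracy. This is a two-sided form of the fading memory of (Boyd \& Chua, 1985), and in dynamical terms it is topological conjugacy. Linear filters of infinite order do not have this property, because a remote observation can be arbitrarily large.

With this definition the two kinds of memory behave in opposite ways. All Gaussian sequences with absolutely summable correlations and a spectral density without zeros are conjugate to each other (Theorem \ref{short}). A Gaussian sequence with $r(n)\sim cn^{-\alpha}$, $0<\alpha<1$, is conjugate to no Gaussian sequence with a different correlation function (Theorem \ref{long}). Thus, for $H>1/2$, every correlation of a sampled FOU$(1)$ process can be recovered from its conjugacy class, and after one more iteration none can.

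The closest earlier work concerns finitary isomorphisms, in which the filter and its inverse are continuous after null sets are removed. Independent sequences on finite alphabets with equal entropy are finitarily isomorphic (Keane \& Smorodinsky, 1979), and there are results of this type for reflected Brownian motions (Kosloff \& Soo, 2020). Being a finitary factor of an independent sequence does not imply being finitarily isomorphic to one (Gabor, 2019). In (Faipeur, 2024), weakly coupled Gaussian Markov fields are represented as factors of independent fields. We do not know of an earlier conjugacy or rigidity theorem for Gaussian sequences.

Both the continuous state space and time invariance are essential. On a finite alphabet a continuous filter has a finite window (Hedlund, 1969), so it can only produce finitely dependent sequences from independent ones. Without time invariance, any two nonatomic probability measures with full support on the Hilbert cube are homeomorphic (Oxtoby \& Prasad, 1978).

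Section 2 contains the definitions and the two theorems. They are applied to FOU$(p)$ and other usual models in section 3, and proved in section 4. Section 5 lists what remains open.

\section{Definitions and properties}

Let $\Omega=[-\infty,+\infty]^{\Z}$, with the product topology and the shift $(Sx)_v=x_{v+1}$. The standard normal distribution function $F$, applied to each coordinate, identifies $\Omega$ with the compact space $[0,1]^{\Z}$.

\begin{definition}
A conjugacy from a stationary sequence $X$ to a stationary sequence $Y$ is a homeomorphism $\Phi$ of $\Omega$ such that $\Phi S=S\Phi$ and $\Phi(X)$ has the law of $Y$. Its influence at lag $n$ is
\[
\iota_n(\Phi)=\sup\left\{\left|F(\Phi(x)_0)-F(\Phi(x')_0)\right|:\ x_v=x'_v\text{ for all }v\neq n\right\}.
\]
\end{definition}

Changes of location and scale are conjugacies. So by a \emph{Gaussian sequence} we always mean a stationary Gaussian sequence with mean $0$ and variance $1$, and we write $r(n)=\E(X_0X_n)$. \emph{White noise} is the independent Gaussian sequence.

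\begin{theorem}\label{short}
For a Gaussian sequence $X$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_n|r(n)|<+\infty$, and $g(\theta)=\sum_nr(n)e^{in\theta}$ has no real zeros.
\item[(ii)] There is a conjugacy $\Phi$ from white noise to $X$ with $\sum_n\left(\iota_n(\Phi)+\iota_n(\Phi^{-1})\right)<+\infty$.
\end{enumerate}
If (i) holds and $r(n)=O(|n|^{-\eta})$ with $\eta>1$, then $\Phi$ can be chosen so that $\iota_n(\Phi)$ and $\iota_n(\Phi^{-1})$ are $O(|n|^{-\eta})$. Every conjugacy $\Phi$ from white noise to $X$ satisfies
\begin{equation}\label{infl}
|r(n)|\leq4\pi\sum_v\iota_v(\Phi)\,\iota_{v-n}(\Phi).
\end{equation}
\end{theorem}

\begin{remark}
In particular, under (i), $X$ is finitarily isomorphic to white noise in the sense of almost sure continuity. We do not claim that a finite window determines the exact value of an output. The proof that (i) implies (ii) also applies to fields on $\Z^d$. The only change is to use a product of tent functions in Lemma \ref{wiener}.
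\end{remark}

\begin{remark}
The filter has to be two-sided unless $X$ is finitely dependent. Indeed, suppose that $\Phi(x)_0$ depends only on $(x_v)_{v\leq0}$. For large $n$, $F(X_n)$ is then within $1/8$ of a variable independent of $X_0$. So $1/4\leq\E(F(X_n)\mid X_0)\leq3/4$ almost surely, which forces $r(n)=0$.
\end{remark}

\begin{theorem}\label{long}
Let $X$ be a Gaussian sequence such that
\begin{equation}\label{LM}
r(n)\sim c\,n^{-\alpha}\quad\text{as }n\to+\infty,\qquad c>0,\quad0<\alpha<1.
\end{equation}
If a Gaussian sequence $Y$ is conjugate to $X$, then $Y$ has the same law as $X$.
\end{theorem}

In Theorem \ref{long} nothing is assumed about the correlations of $Y$ or the influences of the conjugacy.

\section{Applications to time series models}

The operator $T_\lambda$ multiplies a spectral density by $x^2/(\lambda^2+x^2)$. The spectral density of a FOU$(p)$ process is a positive multiple of
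\begin{equation}\label{spec}
f(x)=\frac{|x|^{2p-1-2H}}{\prod_{j=1}^p(\lambda_j^2+x^2)}
\end{equation}
(Kalemkerian, 2017 and 2020). In applications the process is observed at equally spaced times, and the two theorems classify all the resulting sequences.

\begin{corollary}\label{fou}
Let $X$ be a FOU$(p)$ process with $H\in(0,1)$, sampled with step $\delta>0$ and standardized.
\begin{enumerate}
\item If $p\geq2$ or $H\leq1/2$, there is a conjugacy $\Phi$ from white noise to $X$. If moreover $H\neq1/2$, it can be chosen with $\iota_n(\Phi)=O(|n|^{2H-2p})$, and it cannot be chosen with $\iota_n(\Phi)=o(|n|^{2H-2p})$.
\item If $p=1$ and $H>1/2$, then $X$ is not conjugate to any sequence of the first kind. Two sequences of this second kind are conjugate if and only if they have the same $H$ and the same $\lambda_1\delta$.
\end{enumerate}
\end{corollary}

Every Gaussian ARMA sequence whose two polynomials have no roots on the unit circle satisfies (i). Hence such sequences are conjugate to every sampled FOU$(p)$ process with $p\geq2$, although their correlations decay exponentially.

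On the other side, fractional Gaussian noise with $H=d+1/2$ and the ARFIMA$(0,d,0)$ sequence, $0<d<1/2$, both satisfy (\ref{LM}) with $\alpha=1-2d$. They are not conjugate, because their correlations at lag one are $4^d-1$ and $d/(1-d)$, and the first is larger.

\section{Proofs}

For Theorem \ref{short} we deform the covariance and integrate a vector field that solves the continuity equation, following the method of (Moser, 1965). The usual field is linear and does not extend to $\Omega$. We construct another one, in which the correlation between two coordinates is changed mainly by moving the larger of them.

A \emph{majorant} is an even, nonnegative, summable sequence on $\Z$. When we treat the case $r(n)=O(|n|^{-\eta})$, we also require majorants to be $O(|n|^{-\eta})$. Sums and convolutions of majorants are majorants. If $k$ is a majorant, so are $\sum_jk^{*j}/j!$ and, when $\|k\|_1<1$, $\sum_jk^{*j}$. This follows from
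\[
k^{*j}(n)\leq j\,\|k\|_1^{j-1}\sup_{|m|\geq|n|/j}k(m).
\]
The first lemma is a uniform version of a known form of Wiener's lemma. We include its proof, which is the commutator argument of (Sj\"ostrand, 1995).

\begin{lemma}\label{wiener}
Given a majorant $a$ and $c_1>0$, there is a majorant $k$ with the following property. If a matrix $N$ is invertible on $\ell^2(\Z)$, $\|N^{-1}\|\leq1/c_1$ and $|N_{vu}|\leq a(v-u)$ for all $v,u$, then $|(N^{-1})_{vu}|\leq k(v-u)$ for all $v,u$.
\end{lemma}

\begin{proof}
For an integer $L\geq1$, let $\phi_v(u)=(1-|u-v|/L)_+$ and $a_L(j)=a(j)\min(1,|j|/L)$. Let $z$ be the column $w$ of $N^{-1}$, and put $Z(v)=\|\phi_vz\|_2$. Then
\[
c_1Z(v)\leq\|N\phi_vz\|_2\leq\phi_0(v-w)+\|(N\phi_v-\phi_vN)z\|_2 .
\]
The $j$th diagonal of the commutator has entries bounded by $a_L(j)$. It involves only the coordinates of $z$ within distance $L$ of $v$ or of $v-j$. Also, the $\ell^2$ norm of $z$ on $[v-L,v+L]$ is at most $Z(v-L)+Z(v)+Z(v+L)$. Hence
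\[
Z\leq c_1^{-1}\phi_w+\varepsilon*Z,
\]
where $\varepsilon$ is a majorant that depends only on $a,c_1,L$, and $\|\varepsilon\|_1=6\|a_L\|_1/c_1$. Choose $L$ so that $\|\varepsilon\|_1\leq1/2$. Since $Z$ is bounded, iteration gives $|z_v|\leq Z(v)\leq c_1^{-1}\sum_{j\geq0}(\varepsilon^{*j}*\phi_0)(v-w)$.
\end{proof}

Assume (i). Let $\Sigma=(r(v-u))_{v,u}$, $K=\Sigma-\Id$ and $\Sigma_t=\Id+tK$ for $0\leq t\leq1$. Then $\Sigma_t\geq g_0\Id$, where $g_0=\min g\in(0,1]$. For $x\in\Omega$ we write
\[
x_v=\sinh s_v,\qquad c_v=\cosh s_v,\qquad\tau_v=\tanh s_v,\qquad d(x_v,x'_v)=\min(1,|s_v-s'_v|),
\]
with $d=0$ for equal infinite values.

\begin{lemma}\label{field}
There are real functions $\beta_v(t,x)=\beta_0(t,S^vx)$ on $[0,1]\times\Omega$ and a majorant $k$ such that:
\begin{enumerate}
\item $\beta_v$ is bounded, and it vanishes when $x_v$ is infinite.
\item On the set where $x_v$ is finite, $\beta_v$ is continuous and
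\[
|\beta_v(t,x)-\beta_v(t,x')|\leq\sum_wk(v-w)\,d(x_w,x'_w).
\]
\item Let $\Lambda$ be finite and fix $x_v=+\infty$ outside $\Lambda$. The system $\dot s_v=\beta_v(t,x)$, $v\in\Lambda$, carries the law $\mathcal N(0,\Id_\Lambda)$ of $x_\Lambda$ at time $0$ to the law $\mathcal N(0,\Sigma_\Lambda)$ at time $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Finitely many coordinates.} In this part all matrices are restricted to $\Lambda$. For $\omega\in\R$ let
\[
D=\mathrm{diag}(1+x_v^2),\qquad R=(D+i\omega\Sigma_t)^{-1},\qquad P=\frac1{2\pi}\int_{\R}RK\overline R\,d\omega .
\]
The matrix $R$ is symmetric and $R(-\omega)=\overline{R(\omega)}$, so $P$ is real and symmetric. Diagonalize $D^{-1/2}\Sigma_tD^{-1/2}$ and use
\[
\frac1{2\pi}\int_{\R}\frac{d\omega}{(1+i\omega a)(1-i\omega b)}=\frac1{a+b},\qquad a,b>0.
\]
This gives $DP\Sigma_t+\Sigma_tPD=K$. Thus $G=DP\Sigma_t$ is a smooth function of $(t,x)$ with $G+G^\top=K$. The density $\varphi_t$ of $\mathcal N(0,\Sigma_t)$ therefore satisfies
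\begin{equation}\label{cont}
\partial_t\varphi_t=\frac12\sum_{v,u}K_{vu}\,\partial_v\partial_u\varphi_t=\sum_{v,u}\partial_v\partial_u(G_{vu}\varphi_t)=-\sum_v\partial_v(b_v\varphi_t),
\end{equation}
where $\partial_v=\partial/\partial x_v$ and $b_v=(DPx)_v-\sum_u\partial_uG_{vu}$. We define $\beta_v=b_v/c_v$, so that $\dot s=\beta$ means $\dot x=b$.

We have $\partial_uR_{vw}=-2x_uR_{vu}R_{uw}$. With $Q=RK\overline R$, it follows that $2\pi b_v$ is the integral over $\omega$ of
\[
c_v^2\sum_uQ_{vu}x_u-2x_v(Q\Sigma_t)_{vv}+2c_v^2\sum_ux_u\left[R_{vu}(Q\Sigma_t)_{uu}+Q_{vu}(\overline R\Sigma_t)_{uu}\right].
\]
Now introduce the matrices
\begin{equation}\label{mats}
\begin{gathered}
E=\mathrm{diag}\left((c_v^2+|\omega|)^{-1/2}\right),\qquad N=\Id-|\omega|E^2+i\omega E\Sigma_tE,\\
B=\Id+(|\omega|\Id-i\omega\Sigma_t)EN^{-1}E,\qquad J=BKB^*.
\end{gathered}
\end{equation}
Then $R=EN^{-1}E=E^2B$ and $Q=E^2JE^2$. Substituting, we obtain
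\begin{equation}\label{beta}
\beta_v=\frac1{2\pi}\sum_u\int_{\R}\ell_v\,C_{vu}\,\ell_u\,d\omega,\qquad\ell_v=\frac{c_v}{c_v^2+|\omega|},
\end{equation}
where
\begin{equation}\label{C}
C_{vu}=\tau_uJ_{vu}-\frac{2\tau_v}{c_vc_u}J_{vu}(\Sigma_t)_{uv}+2\tau_uB_{vu}(JE^2\Sigma_t)_{uu}+2\tau_uJ_{vu}(\overline R\Sigma_t)_{uu}.
\end{equation}

\emph{Extension to $\Omega$.} For arbitrary $x\in\Omega$ we take (\ref{mats})--(\ref{C}) and $R=EN^{-1}E$ as definitions. The matrices are now indexed by $\Z$, and $E_{vv}=\ell_v=0$ when $x_v$ is infinite. For $z\in\ell^2(\Z)$,
\[
\mathrm{Re}\langle Nz,z\rangle=\|z\|^2-|\omega|\,\|Ez\|^2\geq0,\qquad|\mathrm{Im}\langle Nz,z\rangle|\geq g_0|\omega|\,\|Ez\|^2 .
\]
Hence $|\langle Nz,z\rangle|\geq g_0\|z\|^2/2$, so $N$ is invertible and $\|N^{-1}\|\leq2/g_0$.

If $x$ is finite exactly on a finite set $\Lambda$, then $N$ is the identity outside $\Lambda$, and $B_{vu}=0$ for $v\in\Lambda$, $u\notin\Lambda$. So the new definition of $\beta_v$ agrees with the old one. In general $\beta_v$ is real, because $C(-\omega)=\overline{C(\omega)}$.

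\emph{Estimates.} Call a matrix $M(t,x,\omega)$ \emph{tame} if its entries are continuous in $(t,x)$ and there is a majorant $k$, independent of $(t,x,\omega)$, such that
\[
|M_{vu}(x)|\leq k(v-u),\qquad|M_{vu}(x)-M_{vu}(x')|\leq k(v-w)\,k(w-u)\,d(x_w,x'_w)
\]
whenever $x$ and $x'$ differ only at $w$. Sums, products, adjoints and diagonal parts of tame matrices are tame. So is the entrywise product of a tame matrix with $\Sigma_t$.

The matrices $K$ and $\Sigma_t$ are tame. So are $E$, $|\omega|^{1/2}E$, $\mathrm{diag}(\tau_v)$ and $\mathrm{diag}(1/c_v)$, because their entries are bounded by $1$ and are $1$-Lipschitz functions of $s_v$. Therefore $N$ is tame. Lemma \ref{wiener} and the identity
\[
N^{-1}-N'^{-1}=N^{-1}(N'-N)N'^{-1}
\]
show that $N^{-1}$ is tame, its continuity following by dominated convergence. We conclude that $R$, $B$, $J$ and $C$ are tame.

For finite $x_v$ we have $\int\ell_v^2\,d\omega=2$ and $|\partial\ell_v/\partial s_v|\leq\ell_v$. Hence, in $L^2(d\omega)$,
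\[
\|\ell_v\|\leq\sqrt2,\qquad\|\ell_v(x)-\ell_v(x')\|\leq2\sqrt2\,d(x_v,x'_v).
\]
The Cauchy-Schwarz inequality in (\ref{beta}) now gives property 1. It also gives the inequality in property 2 when $x$ and $x'$ differ at one site.

Let $(t^n,x^n)\to(t,x)$ with $x_v$ finite. Then $\ell_v$ converges in $L^2(d\omega)$. The functions $C_{vu}\ell_u$ are bounded in $L^2(d\omega)$ and converge pointwise, so they converge weakly. Thus every term of (\ref{beta}) converges, and the terms are dominated by a majorant. This proves continuity. Changing the coordinates one at a time and passing to the limit completes property 2.

Finally, on $\R^\Lambda$ the field $b$ is smooth, and it has linear growth by property 1. So (\ref{cont}) and Liouville's formula give property 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{short}]
Assume (i). For $x=\sinh s\in\Omega$ consider the equations
\[
\zeta_v(t)=\int_0^t\beta_v\left(t',\sinh(s+\zeta(t'))\right)dt',\qquad v\in\Z .
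\]
By Lemma \ref{field} the integrand is bounded, and it is Lipschitz in $\zeta\in\ell^\infty(\Z)$ with constant $\|k\|_1$. So there is a unique solution, and the Picard iterates $\zeta^{(j)}$ starting from $0$ converge to it uniformly in $(v,t,x)$. Put $x(t)=\sinh(s+\zeta(t))$ and $\Phi(x)=x(1)$.

By induction on $j$, the map $(t,x)\mapsto\sinh(s+\zeta^{(j)}(t))\in\Omega$ is continuous. At a finite coordinate this follows from the continuity of $\beta_v$, and at an infinite one from its boundedness. Hence $\Phi$ is continuous. Solving the equations backwards gives a continuous inverse, and $\Phi$ commutes with $S$.

By property 3, $\Phi$ carries $\mathcal N(0,\Id_\Lambda)$ to $\mathcal N(0,\Sigma_\Lambda)$, both completed by $+\infty$ outside $\Lambda$. As $\Lambda\uparrow\Z$, these laws converge weakly on $\Omega$ to those of white noise and of $X$. So $\Phi$ is a conjugacy.

Suppose that $x$ and $x'$ differ only at $n$, and put $d_v(t)=d(x_v(t),x'_v(t))$. Then
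\[
d_v(t)\leq1_{\{v=n\}}+\int_0^t(k*d(t'))_v\,dt',\qquad\text{so}\qquad d_0(1)\leq\sum_{j\geq0}\frac{k^{*j}(n)}{j!}.
\]
Since $|F(a)-F(a')|\leq d(a,a')$, the influences of $\Phi$ are bounded by a majorant. The same holds for $\Phi^{-1}$. This proves (ii) and the statement about $\eta$.

Conversely, let $X=\Phi(\xi)$, where $\xi$ is white noise and $\Phi$ is any conjugacy. Expand $F(X_0)$ and $F(X_n)$ in martingale differences with respect to the filtration of $\xi$. The differences at time $v$ are bounded by $\iota_v(\Phi)$ and $\iota_{v-n}(\Phi)$. Since $\mathrm{Cov}(F(X_0),F(X_n))=\frac1{2\pi}\arcsin(r(n)/2)$, we obtain (\ref{infl}). So (ii) implies $\sum|r(n)|<+\infty$.

It remains to show that $g(\theta)>0$. Let $y_v=\cos(v\theta)$ and $x=\Phi^{-1}(y)$. By uniform continuity there are $L$ and $\varepsilon\in(0,1)$, independent of $n$, such that the event
\[
|F(\xi_v)-F(x_v)|<\varepsilon\quad\text{for all }-L\leq v<n+L
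\]
implies $|X_v-y_v|\leq1/4$ for $0\leq v<n$. This event has probability at least $\varepsilon^{n+2L}$. For large $n$ it implies $\sum_{0\leq v<n}X_vy_v\geq n/5$. By the Gaussian tail bound, the variance of this sum is at least a positive constant times $n$. That variance is at most $\E|\sum_{0\leq v<n}X_ve^{iv\theta}|^2=n(g(\theta)+o(1))$, so $g(\theta)>0$.
\end{proof}

We turn to Theorem \ref{long}. Under long memory, the level of a long stretch of the series can be changed at a small cost in entropy. Cheap deviations of this kind are a known obstruction to finitary coding from independent sequences (Marton \& Shields, 1994; Steif, 2026). Here they show that a conjugacy carries translates of $X$ to translates of $Y$. We then send the level to infinity and recover the correlations from the probability that a few coordinates stay behind.

We use the following standard facts about a Gaussian sequence $Z$. It is mixing if and only if $r(n)\to0$, and then all its finite covariance matrices are invertible. Its reproducing kernel Hilbert space $\mathcal H$ is generated by the sequences $r_v=r(\cdot-v)$, with $\langle h,r_v\rangle=h_v$. For $h\in\mathcal H$, the relative entropy of the law of $Z+h$ with respect to the law of $Z$ is $\|h\|^2/2$. Also $\sup_v|h_v|\leq\|h\|$, so $r(n)\to0$ implies $h_v\to0$ as $|v|\to\infty$.

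Let $\kappa_n(Z)$ be the largest eigenvalue of the covariance matrix of $(Z_0,\dots,Z_{n-1})$, and let $(\nabla Z)_v=Z_{v+1}-Z_v$.

\begin{lemma}\label{entropy}
Let $Z$ be a mixing Gaussian sequence. Along a sequence $n\to\infty$, let $P_n$ be laws on $\Omega$ with finite relative entropy $e_n$ with respect to the law of $Z$. Put $\overline P_n=n^{-1}\sum_{v=0}^{n-1}S^vP_n$.
\begin{enumerate}
\item If $e_n\kappa_n(Z)=o(n)$, then $\overline P_n$ converges to the law of $Z$.
\item If $e_n\kappa_n(\nabla Z)=o(n)$, then every limit point of $\overline P_n$ is a mixture of the laws of $(Z_v+m)_v$, $m\in[-\infty,+\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the standard Gaussian measure $\gamma$ in any finite dimension and any law $P$, there is a coupling of $P$ and $\gamma$ with mean squared distance at most $2\Ent(P|\gamma)$ (Talagrand, 1996). Apply this to the coordinates $0,\dots,n$ after a linear change of variables, and extend the coupling to the other coordinates. We obtain a sequence $Z+\zeta$ with law $P_n$ such that
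\[
\E\sum_{v=0}^{n-1}\zeta_v^2\leq2e_n\kappa_n(Z),\qquad\E\sum_{v=0}^{n-1}(\nabla\zeta)_v^2\leq2e_n\kappa_n(\nabla Z).
\]
Shift $(Z,\zeta)$ by an independent uniform element of $\{0,\dots,n-1\}$. The resulting laws are tight on $\R^{\Z}\times\Omega$, where addition is continuous, and their limit points are stationary. In case 1, the limit has $\zeta=0$. In case 2, the limit $\zeta$ is constant in time, with a random value in $[-\infty,+\infty]$. The conditional law of $Z$ given this value is stationary, so by ergodicity $Z$ is independent of it.
\end{proof}

From now on $X$ satisfies (\ref{LM}) and $\Phi$ is a conjugacy from $X$ to a Gaussian sequence $Y$. Then $Y$ is also mixing. Let $\mu_m$ and $\nu_m$ be the laws of $X+m$ and $Y+m$, and let $\mathbf o\in\Omega$ be the point with all coordinates equal to $+\infty$.

\begin{lemma}\label{levels}
After replacing $\Phi$ by $-\Phi$ if necessary, $\Phi(\mathbf o)=\mathbf o$ and $\Phi\mu_m=\nu_{\chi(m)}$ for every real $m$, where $\chi(m)\to+\infty$ as $m\to+\infty$.
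\end{lemma}

\begin{proof}
Bounding eigenvalues by absolute row sums, we get from (\ref{LM})
\[
\kappa_n(X)=O(n^{1-\alpha}),\qquad\kappa_n(\nabla X)=o(n^{1-\alpha}).
\]
We first prove that
\begin{equation}\label{gradY}
\kappa_n(\nabla Y)=o(n^{1-\alpha}).
\end{equation}
Let $\rho$ be the spectral measure of $Y$. For $Q(\vartheta)=\sum_{v=0}^{n-1}a_ve^{iv\vartheta}$ and an arc $I$ of length $1/n$, we have $\sup_I|Q|^2\leq n\int_I|Q|^2+2\int_I|QQ'|$. Summing over arcs that cover the circle, as in (Gallagher, 1967), gives
\[
\kappa_n(\nabla Y)\leq\mathrm{const}\cdot n\,\sup_{|I|=1/n}\int_I|1-e^{i\vartheta}|^2d\rho(\vartheta).
\]
Suppose that (\ref{gradY}) fails. Along a subsequence there are then arcs $I_n$ of length $1/n$, converging to a point $\theta\in(-\pi,\pi]$, with $1/\rho(I_n)=O(n^\alpha)$. If $\theta=0$ we even have $1/\rho(I_n)=o(n^\alpha)$.

Let $\psi_n(v)=\rho(I_n)^{-1}\int_{I_n}e^{iv\vartheta}d\rho(\vartheta)$. Then $1/2\leq|\psi_n(v)|\leq1$ for $0\leq v<n$. Along a further subsequence, the value of $\psi_n$ at a uniform point of $\{0,\dots,n-1\}$ converges in law to a variable $A$ with $|A|\geq1/2$. Multiplying $\psi_n$ by $i$ if necessary, we may assume that $\mathrm{Re}\,A$ is not almost surely zero.

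By Cauchy-Schwarz, $\mathrm{Re}\,\psi_n$ has squared norm at most $1/\rho(I_n)$ in the Hilbert space of $Y$. Let $P_n$ be the law of $Y+\mathrm{Re}\,\psi_n$. Then $\overline P_n$ converges to the law $P$ of $(Y_v+\mathrm{Re}(Ae^{iv\theta}))_v$, with $A$ independent of $Y$. Since $\Phi$ preserves relative entropy, we can apply Lemma \ref{entropy} to $X$ and $\Phi^{-1}P_n$.

If $\theta=0$ we get $P=\nu_0$, which is false because the second moments differ. If $\theta\neq0$ we get that $P$ is a mixture of the mixing measures $\Phi\mu_m$. But under $P$ the function $y\mapsto\lim_L L^{-1}\sum_{v=1}^Ly_ve^{-iv\theta}$ equals $A/2$, or $\mathrm{Re}\,A$ when $\theta=\pi$. It is a nonzero eigenfunction of $S$ with eigenvalue $e^{i\theta}\neq1$, which is impossible for a mixture of mixing measures. This proves (\ref{gradY}).

Now fix $m\in\R$. By (\ref{gradY}) we can choose $L=L(n)$ with $L/n\to\infty$ and $L^\alpha\kappa_n(\nabla Y)=o(n)$. In the Hilbert space of $X$ let
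\[
h=m\sum_{|j|\leq L}r_j\Big/\sum_{|j|\leq L}r(j).
\]
By (\ref{LM}), $\|h\|^2=O(L^\alpha)$ and $\max_{|v|\leq2n}|h_v-m|=O(n/L)$. So if $P_n$ is the law of $X+h$, then $\overline P_n\to\mu_m$. Lemma \ref{entropy}, applied to $Y$ and $\Phi P_n$, shows that $\Phi\mu_m$ is a mixture of the measures $\nu_{m'}$. Being ergodic, it equals one of them, say $\nu_{\chi(m)}$.

As $m\to+\infty$, $\nu_{\chi(m)}$ tends to the point mass at $\Phi(\mathbf o)$. Hence $\chi(m)\to+\infty$ or $\chi(m)\to-\infty$. Since $-Y$ has the law of $Y$, we may assume the first case, and then $\Phi(\mathbf o)=\mathbf o$.
\end{proof}

A \emph{box around $x\in\Omega$ with window $W$}, where $W\subset\Z$ is finite, is a set $\{y:y_v\in U_v\text{ for all }v\in W\}$. Here $U_v$ is a bounded open interval containing $x_v$ if $x_v$ is finite, and $U_v$ is $(a,+\infty]$ or $[-\infty,a)$, with $a$ real, if $x_v=+\infty$ or $x_v=-\infty$. These boxes are a base of neighbourhoods of $x$. To $x$ we associate the constraints
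\begin{equation}\label{constr}
h_v\leq1\ \text{ if }x_v=+\infty,\qquad h_v=1\ \text{ if }x_v\in\R,\qquad h_v\geq1\ \text{ if }x_v=-\infty,
\end{equation}
and the energies
\[
\En_W(x)=\min\left\{\|h\|^2:\ h\in\mathcal H\text{ satisfies (\ref{constr}) on }W\right\},\qquad\En(x)=\sup_W\En_W(x).
\]
Such quadratic problems are classical for high Gaussian excursions; see (Adler et al, 2014). For every box $U$ around $x$ with window $W$,
\begin{equation}\label{ldp}
\lim_{m\to+\infty}m^{-2}\log\mu_m(U)=-\tfrac12\En_W(x).
\end{equation}
To see this, write $X+m=m(1-h)$ on $W$. In terms of $h$, the event lies within distance $O(1/m)$ of the set (\ref{constr}). It also contains a cube with side of order $1/m$ at distance $O(1/m)$ from the minimizer.

By the Kuhn-Tucker conditions, a sequence $h$ that satisfies (\ref{constr}) on $W$ is the minimizer if and only if $h=\sum_{v\in W}q_vr_v$, where
\begin{equation}\label{KT}
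q_v=0\ \text{ if }h_v\neq1,\qquad q_v\leq0\ \text{ if }x_v=+\infty,\qquad q_v\geq0\ \text{ if }x_v=-\infty .
\end{equation}
If $\En(x)<\infty$, weak compactness gives a minimizer $h$ under all the constraints, with $\|h\|^2=\En(x)$. The set $\{v:h_v>1/2\}$ is finite, and $x_v=+\infty$ outside it. By convexity and $\sup_v|h_v|\leq\|h\|$, the same $h$ is the minimizer for every window containing this set. Thus $h=r*q$ with $q$ finitely supported. We call $q$ the \emph{charge} of $x$.

Primes will denote the same objects for $Y$. In particular $r'$ is its correlation function. Let $z\in\Omega$ be given by $z_0=0$ and $z_v=+\infty$ for $v\neq0$.

\begin{lemma}\label{energy}
If $\Phi$ maps a box around $x$ with window $W$ into a box around $x'$ with window $W'$, then $\En_W(x)\geq\En'_{W'}(x')$. The analogous statement holds for $\Phi^{-1}$, and $\En'\circ\Phi=\En$. After composing $\Phi$ with a power of $S$, the point $z'=\Phi(z)$ has $z'_v=+\infty$ exactly for $v\neq0$.
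\end{lemma}

\begin{proof}
Let $U$ be a box around $\mathbf o$ with nonempty window. Then $\Phi(U)$ contains another such box $U'$, so
\[
e^{-(1+o(1))m^2/2}=\mu_m(\Omega\setminus U)\leq\nu_{\chi(m)}(\Omega\setminus U')=e^{-(1+o(1))\chi(m)^2/2}.
\]
Together with the same argument for $\Phi^{-1}$, this gives $\chi(m)\sim m$. The statements about boxes now follow from (\ref{ldp}). They imply $\En'\circ\Phi=\En$, because $\Phi$ and $\Phi^{-1}$ are continuous.

The minimizer for $z$ is $r_0$, so $\En'(z')=\En(z)=1$. Since $z'\neq\mathbf o$, the minimizer $h'$ for $z'$ has $h'_u\geq1$ for some $u$. Equality in Cauchy-Schwarz gives $h'=r'_u$, which is smaller than $1$ at all other sites. So $z'_v=+\infty$ exactly for $v\neq u$, and we shift $u$ to $0$.
\end{proof}

Next we test a point $x$ by adding distant copies of $z$. Fix $x$ with $\En(x)<\infty$ and let $x'=\Phi(x)$. Let $h=r*q$ and $h'=r'*q'$ be their minimizers, and let $W$ be the finite set where $h_v>1/2$ or $h'_v>1/2$.

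Let $T$ be a set of one or two positive integers. We write $T\to\infty$ when its elements, and their distance if there are two, tend to infinity. ``Large $T$'' is understood in the same sense. Let $x^T$ be obtained from $x$ by putting the value $z_0$ at the sites of $T$, and $x'^T$ from $x'$ by putting the value $z'_0$ there. For $A\subset W$, let $\Pi_A$ be the orthogonal projection on the span of $\{r_v:v\in A\}$.

\begin{lemma}\label{probe}
For large $T$ we have $\En(x^T)=\En'(x'^T)$. Moreover, one can assign a set $A(t)\subset W$ to each large $t$ so that the following holds. If $T$ is large and $A(t)=A$ for all $t\in T$, then
\begin{equation}\label{schur}
\En(x^T)=\En(x)+a^\top M^{-1}a,
\end{equation}
where, for $t,u\in T$,
\[
a_t=1-h_t,\qquad M_{tu}=r(t-u)-\langle\Pi_Ar_t,\Pi_Ar_u\rangle.
\]
The same is true for $x'$, with sets $A'(t)$.
\end{lemma}

\begin{proof}
Let $h^T$ be the minimizer for $x^T$ with window $W\cup T$. Its coefficients maximize $2\sum_v\tilde q_v-\tilde q^\top\Sigma_{W\cup T}\,\tilde q$ under the sign conditions in (\ref{KT}). As $T\to\infty$, the covariance matrix $\Sigma_{W\cup T}$ tends to the positive definite matrix $\Sigma_W\oplus\Id$. So the coefficients tend to $q$ on $W$ and to $1$ on $T$, and $h^T-h-\sum_{t\in T}r_t\to0$ uniformly on $\Z$. Outside $W\cup T$ this gives
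\[
h^T_v\leq\max\Big(1/2,\ \max_{j\neq0}r(j)\Big)+o(1)<1.
\]
Hence $\En(x^T)=\En_{W\cup T}(x^T)$ for large $T$. The same holds for $x'^T$, whether $z'_0$ is finite or $-\infty$.

Take a box $U'$ around $x'$ with window $W$ and a box $V'$ around $z'$ with window $\{0\}$. Take boxes $U$ around $x$ and $V$ around $z$ that $\Phi$ maps into $U'$ and $V'$. For large $T$, the set $U\cap\bigcap_{t\in T}S^{-t}V$ is a box around $x^T$. It is mapped into $U'\cap\bigcap_{t\in T}S^{-t}V'$, which is a box around $x'^T$ with window $W\cup T$. By Lemma \ref{energy},
\[
\En(x^T)\geq\En'_{W\cup T}(x'^T)=\En'(x'^T).
\]
Exchanging the roles of $X$ and $Y$ gives equality.

Put $A(t)=\{v\in W:h^{\{t\}}_v=1\}$. For large $t$, the set $A=A(t)$ contains the support of $q$, and $h=1$ on $A$. Therefore $h^{\{t\}}-h$ is a positive multiple of $\tilde r_t=r_t-\Pi_Ar_t$. Suppose now that $A(t)=A$ for all $t\in T$. The matrix $M$ is the Gram matrix of the $\tilde r_t$. Put
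\[
y=M^{-1}a,\qquad\hat h=h+\sum_{t\in T}y_t\tilde r_t .
\]
Then $\hat h=1$ on $A\cup T$, and $y_t\to1$ as $T\to\infty$.

We check (\ref{constr}) and (\ref{KT}) for $\hat h$ on $W$. Every inequality that is strict for $(h,q)$ remains true for large $T$. Every other one is a sign condition on a linear function of $\hat h-h$. It holds for each $\tilde r_t$, because it holds for $h^{\{t\}}-h$, and so it holds for their positive combination. Thus $\hat h=h^T$. Since $h$ is orthogonal to the $\tilde r_t$, formula (\ref{schur}) follows. The argument for $x'$ is the same.
\end{proof}

\begin{lemma}\label{count}
Let $r$ satisfy (\ref{LM}), let $b\neq0$ be a finitely supported sequence, and put $w=r*b$. Then $\#\{t\geq1:|w_t|\geq\varepsilon\}$ is not $O(\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
Write $b=\nabla^k\tilde b$, where $k\geq0$ and $\tilde b$ is finitely supported with nonzero sum. Then $w=\nabla^k\tilde w$, where $\tilde w_t=(r*\tilde b)_t\sim\tilde c\,t^{-\alpha}$ and $\tilde c\neq0$. Fix $\vartheta\in(0,1)$ and put $s=\lfloor\vartheta n\rfloor$. As $n\to\infty$,
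\[
n^\alpha\sum_{j=0}^k(-1)^{k-j}\binom kj\tilde w_{n+js}\longrightarrow\tilde c\sum_{j=0}^k(-1)^{k-j}\binom kj(1+j\vartheta)^{-\alpha}.
\]
The limit is not zero, because the $k$th derivative of $t^{-\alpha}$ has constant sign. The sum on the left is a sum of $s^k$ values of $w$ at points of $[n,n+ks]$. So for all large $n$, the interval $[n,(1+k\vartheta)n]$ contains a point with $|w_t|\geq n^{-k-1}$.

For large $L$, the interval $[1,L]$ contains at least $\log L/\log(1+(k+1)\vartheta)-O(1)$ disjoint intervals of this kind. Take $\varepsilon=L^{-k-1}$. Since $\vartheta$ is arbitrarily small, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{long}]
First apply Lemma \ref{probe} to $x=\mathbf o$ and $T=\{t,u\}$. It gives $2/(1+r(t-u))=2/(1+r'(t-u))$, and so
\begin{equation}\label{tails}
r(n)=r'(n)\quad\text{for all large }|n|.
\end{equation}

Next we prove that $q=q'$ for every $x$ of finite energy. Put $w=r*(q'-q)$. By (\ref{tails}), $w_t=h'_t-h_t$ for large $t$. Divide the large integers $t$ into at most $4^{|W|}$ classes according to the pair $(A(t),A'(t))$. On the class of $(A,A')$ define
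\[
\Delta_{tu}=\langle\Pi'_{A'}r'_t,\Pi'_{A'}r'_u\rangle-\langle\Pi_Ar_t,\Pi_Ar_u\rangle .
\]
This symmetric matrix has rank at most $2|W|$.

Let $T$ be large and contained in this class. By (\ref{tails}) we have $M-M'=\Delta$ and $a-a'=w$ on $T$. Put $y=M^{-1}a$ and $y'=M'^{-1}a'$. Lemmas \ref{energy} and \ref{probe} give
\[
0=a^\top y-a'^\top y'=(y+y')^\top w-y^\top\Delta y',
\]
and all the entries of $y$ and $y'$ tend to $1$ as $T\to\infty$. Taking first $T=\{t\}$ and then $T=\{t,u\}$, we obtain
\[
\Delta_{tt}=(2+o(1))\,w_t,\qquad|\Delta_{tu}|\leq o(1)\,(|w_t|+|w_u|).
\]

Consequently there is $L$ with the following property. Take any $\varepsilon>0$ and any $2|W|+1$ points of one class that are larger than $L$, are at mutual distances at least $L$, and satisfy $\varepsilon\leq|w_t|<2\varepsilon$. Then the restriction of $\Delta$ to these points is strictly diagonally dominant, hence invertible. By the bound on the rank, such points do not exist. So $\#\{t\geq1:\varepsilon\leq|w_t|<2\varepsilon\}$ is bounded uniformly in $\varepsilon$. Since $w$ is bounded, summing over dyadic ranges gives
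\[
\#\{t\geq1:|w_t|\geq\varepsilon\}=O(\log(1/\varepsilon)).
\]
By Lemma \ref{count}, $q=q'$.

Finally fix $n\geq1$ and let $h=(r_0+r_n)/(1+r(n))$. Define $x_v$ as $+\infty$, $0$ or $-\infty$ according as $h_v<1$, $h_v=1$ or $h_v>1$. By (\ref{KT}), $h$ is the minimizer for $x$. So the charge $q$ equals $1/(1+r(n))$ at $0$ and $n$, and vanishes elsewhere. The point $\Phi(x)$ has the same charge. Since $q'_0\neq0$, (\ref{KT}) gives
\[
1=h'_0=(r'*q)_0=\frac{1+r'(n)}{1+r(n)} .
\]
Therefore $r'(n)=r(n)$ for every $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fou}]
Let $\gamma(t)=\mathrm{Re}\int_0^\infty e^{itx}f(x)\,dx$, with $f$ given by (\ref{spec}), so that $r(n)=\gamma(n\delta)/\gamma(0)$. Put $\eta=2p-2H$. For $t>0$ we move the integral to the ray $\arg x=\pi/4$, on which $|\lambda_j^2+x^2|\geq\lambda_j^2$. The substitution $x=y/t$ and dominated convergence give
\begin{equation}\label{asym}
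\lim_{t\to+\infty}t^\eta\gamma(t)=\frac{\Gamma(\eta)\cos(\pi\eta/2)}{\prod_j\lambda_j^2}.
\end{equation}
This limit is nonzero when $H\neq1/2$.

In case 1 we have $\eta>1$, except when $p=1$ and $H=1/2$, where $r$ decays exponentially. So $r$ is absolutely summable. For $|\theta|\leq\pi$, $g(\theta)$ is a positive multiple of $\sum_{j\in\Z}f((\theta+2\pi j)/\delta)$, and the term $j=1$ is bounded away from zero. Thus Theorem \ref{short} applies. If $H\neq1/2$ and $\iota_n(\Phi)=o(|n|^{-\eta})$, then (\ref{infl}) would give $r(n)=o(|n|^{-\eta})$, contrary to (\ref{asym}).

In case 2, a change of variable shows that $r$ depends only on $H$ and $\lambda_1\delta$. Since $\gamma(0)=\pi\lambda_1^{-2H}/(2\sin\pi H)$, formula (\ref{asym}) becomes
\[
r(n)\sim\frac{(\lambda_1\delta n)^{2H-2}}{\Gamma(2H-1)}.
\]
So $r$ satisfies (\ref{LM}) and determines $H$ and $\lambda_1\delta$. Theorem \ref{long} completes the proof.
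\end{proof}

\section{Conclusions}

Under topological conjugacy, Gaussian sequences with absolutely summable correlations and a spectral density without zeros form a single class. Each Gaussian sequence with $r(n)\sim cn^{-\alpha}$, $0<\alpha<1$, is the only standardized Gaussian member of its class. These two cases cover all equally spaced samples of FOU$(p)$ processes, and for $H>1/2$ the second iteration moves the process from the second case to the first.

The two theorems do not cover every Gaussian sequence. We do not know whether every continuous and strictly positive spectral density gives a sequence conjugate to white noise. By Theorem \ref{short}, such a conjugacy cannot have summable influences unless the correlations are summable. The proof of Theorem \ref{long} uses continuity at infinite values, so it says nothing about isomorphisms that are continuous only almost surely. The corresponding classification in continuous time is not treated here.

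\section{References}

\begin{enumerate}
\item Adler, R. J., Moldavskaya, E. \& Samorodnitsky, G. ``On the existence of paths between points in high level excursion sets of Gaussian random fields'', \textit{Annals of Probability} 42, 1020-1053, 2014.
\item Arratia, A., Caba\~na, A. \& Caba\~na, E. ``A construction of continuous-time ARMA models by iterations of Ornstein-Uhlenbeck processes'', \textit{SORT} 40, 267-302, 2016.
\item Boyd, S. \& Chua, L. O. ``Fading memory and the problem of approximating nonlinear operators with Volterra series'', \textit{IEEE Transactions on Circuits and Systems} 32, 1150-1161, 1985.
\item Cheridito, P., Kawaguchi, H. \& Maejima, M. ``Fractional Ornstein-Uhlenbeck processes'', \textit{Electronic Journal of Probability} 8(3), 1-14, 2003.
\item Faipeur, C. ``Glauber dynamics and coupling-from-the-past for Gaussian fields'', arXiv:2410.18504, 2024.
\item Gabor, U. ``On the failure of Ornstein theory in the finitary category'', arXiv:1909.11453, 2019.
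\item Gallagher, P. X. ``The large sieve'', \textit{Mathematika} 14, 14-20, 1967.
\item Hedlund, G. A. ``Endomorphisms and automorphisms of the shift dynamical system'', \textit{Mathematical Systems Theory} 3, 320-375, 1969.
\item Kalemkerian, J. ``Fractional iterated Ornstein-Uhlenbeck processes'', arXiv:1709.07143, 2017.
\item Kalemkerian, J. ``Modelling and parameter estimation for discretely observed fractional iterated Ornstein-Uhlenbeck processes'', arXiv:2004.10369, 2020.
\item Keane, M. \& Smorodinsky, M. ``Bernoulli schemes of the same entropy are finitarily isomorphic'', \textit{Annals of Mathematics} 109, 397-406, 1979.
\item Kosloff, Z. \& Soo, T. ``Finitary isomorphisms of Brownian motions'', \textit{Annals of Probability} 48, 1966-1979, 2020.
\item Marton, K. \& Shields, P. C. ``The positive-divergence and blowing-up properties'', \textit{Israel Journal of Mathematics} 86, 331-348, 1994.
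\item Moser, J. ``On the volume elements on a manifold'', \textit{Transactions of the American Mathematical Society} 120, 286-294, 1965.
\item Oxtoby, J. C. \& Prasad, V. S. ``Homeomorphic measures in the Hilbert cube'', \textit{Pacific Journal of Mathematics} 77, 483-497, 1978.
\item Samorodnitsky, G. ``Stochastic Processes and Long Range Dependence'', \textit{Springer}, 2016.
\item Sj\"ostrand, J. ``Wiener type algebras of pseudodifferential operators'', \textit{S\'eminaire \'Equations aux D\'eriv\'ees Partielles, \'Ecole Polytechnique}, expos\'e IV, 1995.
\item Steif, J. ``An elementary proof of Marton and Shields' obstruction to finitary coding'', arXiv:2608.15179, 2026.
\item Talagrand, M. ``Transportation cost for Gaussian and other product measures'', \textit{Geometric and Functional Analysis} 6, 587-600, 1996.
\end{enumerate}

\end{document}
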